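# Circular Belief Propagation Converges by Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Belief Propagation (BP) estimates marginal probabilities by local message passing, but it can oscillate on graphs with cycles. Bouttier, Jardri and Denève introduced a parametric extension, Circular Belief Propagation (CBP), and proved that on any Ising model its parameters can be set so that it converges for every input. We give a simpler proof. If the messages start large enough and are never normalized, they decrease and stay above 1, so they converge. Squeezing any other run against this limit gives uniqueness of the fixed point and a linear rate. The proof uses no derivative, matrix, metric or fixed-point theorem.

## 1 Introduction

Marginals of a large graphical model are usually too expensive to compute exactly. Belief Propagation [Pearl, 1988] computes them on trees and often approximates them well elsewhere, provided that its messages settle down. Circular BP [Bouttier et al., 2024] adds four families of parameters $(\boldsymbol\alpha,\boldsymbol\kappa,\boldsymbol\beta,\boldsymbol\gamma)$ to compensate for cycles. The main theorem of that paper (Theorem 5.3) says that every weighted graph has a choice of $(\boldsymbol\alpha,\boldsymbol\kappa)$ under which CBP converges, whatever the external input and $(\boldsymbol\beta,\boldsymbol\gamma)$. Specifically, any small enough common positive value works, the fixed point is unique, and the rate is at least linear.

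This note proves all of these assertions from the convergence of bounded monotone sequences. It also makes "small enough" explicit, with a bound that depends only on the maximum degree.

Sections 2 and 3 fix notation, and Section 4 reviews earlier proofs. Section 5 states the results and proves the main theorem. Appendix A reproves the two auxiliary criteria of Bouttier et al., which our main proof does not need. Appendix B treats general factor graphs and shows that the degree bound cannot be raised.

## 2 Background

### 2.1 Ising models

Consider a finite simple graph. Let $\mathcal N(i)$ be the set of neighbors of node $i$, and let $\Delta\ge2$ be an upper bound on the degrees. An Ising model is a distribution over variables $x_i\in\{-1,+1\}$ of the form

$$p(\mathbf x)\propto\prod_{(i,j)}\psi_{ij}(x_i,x_j)\prod_i\psi_i(x_i),\qquad \psi_{ij}(x_i,x_j)=e^{J_{ij}x_ix_j},\quad \psi_i(x_i)=e^{M_{\mathrm{ext}\to i}\,x_i}.\tag{1}$$

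The weights $J_{ij}$ and the external inputs $M_{\mathrm{ext}\to i}$ are arbitrary real numbers.

### 2.2 Belief Propagation

Each directed edge $i\to j$ carries a message $m_{i\to j}$, which is a strictly positive function of $x_j$. BP updates all messages in parallel by

$$m^{\mathrm{new}}_{i\to j}(x_j)\propto\sum_{x_i}\psi_{ij}(x_i,x_j)\,\psi_i(x_i)\prod_{k\in\mathcal N(i)\setminus j}m_{k\to i}(x_i).\tag{2}$$

## 3 Circular Belief Propagation

### 3.1 Definition

CBP has real parameters $\alpha_{ij},\beta_{ij}$ on undirected edges and $\kappa_i,\gamma_i$ on nodes. Its update is

$$m^{\mathrm{new}}_{i\to j}(x_j)\propto\sum_{x_i}\psi_{ij}(x_i,x_j)^{\beta_{ij}}\,\psi_i(x_i)^{\kappa_i\gamma_i}\,m_{j\to i}(x_i)^{\kappa_i-\alpha_{ij}}\prod_{k\in\mathcal N(i)\setminus j}m_{k\to i}(x_i)^{\kappa_i},\tag{3}$$

and its beliefs are $b_i\propto\big(\psi_i^{\gamma_i}\prod_{k\in\mathcal N(i)}m_{k\to i}\big)^{\kappa_i}$. Setting every parameter to 1 gives BP.

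Multiplying a message by a positive constant only multiplies later messages by positive constants, and it changes no belief. We may therefore choose freely both the scale of each initial message and the constants of proportionality in (3).

### 3.2 Circular BP in the log-domain

Up to scale, a message is described by the number

$$M_{i\to j}=\tfrac12\log\frac{m_{i\to j}(+1)}{m_{i\to j}(-1)}.$$

We write $\mathbf M^t$ for the vector of these numbers after $t$ updates. Convergence and fixed points of CBP refer to $\mathbf M^t$, or equivalently to the normalized messages.

Substituting $m_{i\to j}(x)\propto e^{M_{i\to j}x}$ in (3) gives $\mathbf M^{t+1}=F(\mathbf M^t)$, where

$$F(\mathbf M)_{i\to j}=f\Big(\kappa_i\gamma_iM_{\mathrm{ext}\to i}+(\kappa_i-\alpha_{ij})M_{j\to i}+\kappa_i\!\!\sum_{k\in\mathcal N(i)\setminus j}\!\!M_{k\to i},\ \ \beta_{ij}J_{ij}\Big),\tag{4}$$

$$f(x,K)=\tfrac12\log\frac{\cosh(x+K)}{\cosh(x-K)}=\operatorname{arctanh}(\tanh K\,\tanh x).\tag{5}$$

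Equations (4) and (5) are needed only in the Appendices.

## 4 Related work

### 4.1 The proof of Bouttier et al. [2024]

The original proof differentiates $F$ and factors its Jacobian through a nonnegative matrix $A$. Continuity of the spectral radius gives $\rho(A)<1$ for small parameters, and Theorem 2 of Mooij and Kappen [2007] then gives convergence. That theorem rests on the chain rule for iterates, Gelfand's formula, the mean value inequality, and Banach's fixed-point theorem applied to a power of $F$.

One can avoid the spectral radius by adapting the $\ell_\infty$ bound of Mooij and Kappen [2007, Corollary 1]. This route still needs the Jacobian, the mean value inequality and Banach's theorem.

### 4.2 Link to Convex Combination BP

The closest earlier work is Convex Combination BP [Grim and Felzenszwalb, 2023; see also Grim, 2022]. That algorithm raises incoming messages to nonnegative powers whose sum is less than 1, and it does not normalize them. CBP with $\alpha_{ij}=\kappa_i=v$ and $0<v<1/(\Delta-1)$ is an instance of its sum-product version, with potentials $\psi_{ij}^{\beta_{ij}}$ and $\psi_i^{v\gamma_i}$.

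The main theorem therefore also follows from their work (Theorem 1, and its sum-product analogue in their Appendix B), with the same range of $v$ and the same rate as below. Theirs is the simplest earlier proof we know. It defines a logarithmic metric on messages, proves completeness, proves that the update is a contraction, and applies Banach's theorem.

Our inequality (9) is the order-theoretic form of their contraction estimate, and in this form it amounts to counting factors. We then obtain the limit from monotonicity, which replaces the metric, its completeness and Banach's theorem.

### 4.3 Link to monotone iterations

Monotone iteration combined with a sublinear scaling inequality is a classical method for positive operators [Krasnosel'skii, 1964]. Thompson [1963] and Blackwell [1965] give metric counterparts. We claim no novelty for the method itself.

Martin et al. [2011] study the freedom to choose the normalization of BP. Monotonicity of BP in the log-domain is used by Dembo and Montanari [2010] and Koehler [2019], where it requires ferromagnetic weights. The entrywise order on unnormalized messages, which we use, is preserved for weights of either sign.

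## 5 Convergence properties of Circular BP

We keep the theorem numbers of Bouttier et al. [2024]. Their two auxiliary criteria involve the following matrix, indexed by directed edges:

$$A_{i\to j,\,k\to l}=\tanh|\beta_{ij}J_{ij}|\times\begin{cases}|\kappa_i|&\text{if } l=i,\ k\ne j,\\ |\kappa_i-\alpha_{ij}|&\text{if } l=i,\ k=j,\\ 0&\text{if } l\neq i.\end{cases}\tag{6}$$

**Theorem 5.1.** *Suppose that $\|A\|<1$ in some induced operator norm. Then CBP has exactly one fixed point, and every run approaches it at least linearly.*

**Theorem 5.2.** *The same conclusion holds whenever $\rho(A)<1$.*

Both are proved in Appendix A. The original Theorem 5.2 also assumes $\alpha_{ij}/\kappa_i\le1$, which turns out to be unnecessary. The proof of the main theorem uses neither criterion.

**Theorem 5.3 (main theorem).** *Set $\alpha_{ij}=\kappa_i=v$ on all edges and nodes, where $v>0$ and $q:=v(\Delta-1)<1$. Then, for all $\mathbf J$, $\mathbf M_{\mathrm{ext}}$, $\boldsymbol\beta$ and $\boldsymbol\gamma$, CBP has exactly one fixed point $\mathbf M^\star$ and converges to it from all initial messages, with*

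$$\|\mathbf M^t-\mathbf M^\star\|_\infty\le q^t\,\|\mathbf M^0-\mathbf M^\star\|_\infty.\tag{7}$$

*Proof.* Up to the scale of the messages, update (3) is the map

$$S(m)_{i\to j}(y)=\sum_{x}w_{i\to j}(x,y)\prod_{k\in\mathcal N(i)\setminus j}m_{k\to i}(x)^v,\qquad w_{i\to j}(x,y)=C\,\psi_{ij}(x,y)^{\beta_{ij}}\psi_i(x)^{v\gamma_i}.\tag{8}$$

Compare families of messages entry by entry, and let $\mathbf 1$ be the family whose entries all equal 1. Take the constant $C$ so large that $S(\mathbf 1)\ge\mathbf 1$. Each product in (8) has at most $\Delta-1$ factors, so for every $\lambda\ge1$,

$$m\le\lambda m'\quad\Longrightarrow\quad S(m)\le\lambda^qS(m').\tag{9}$$

The case $\lambda=1$ says that $S$ preserves order.

*Convergence.* Rescale the initial messages $m$ to $u=\lambda m$. Since $q<1$, for large $\lambda$ we have both $u\ge\mathbf 1$ and $S(u)\le\lambda^qS(m)\le u$. As $S$ preserves order and $S(\mathbf 1)\ge\mathbf 1$,

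$$u\ \ge\ S(u)\ \ge\ S^2(u)\ \ge\ \cdots\ \ge\ \mathbf 1.\tag{10}$$

So the messages converge to some $m^\star\ge\mathbf 1$, and $S(m^\star)=m^\star$ by continuity. Let $\mathbf M^\star$ be the corresponding fixed point of CBP.

*Uniqueness and rate.* Keep this $m^\star$ and take any initial messages $m$. Scale each $m_{i\to j}$ so that the smaller of the two ratios $m_{i\to j}(\pm1)/m^\star_{i\to j}(\pm1)$ equals 1. The larger is then $\exp(2|M^0_{i\to j}-M^\star_{i\to j}|)$. Hence $m^\star\le m\le\Lambda m^\star$ with $\Lambda=\exp(2\|\mathbf M^0-\mathbf M^\star\|_\infty)$. Applying (9) $t$ times gives

$$m^\star\le S^t(m)\le\Lambda^{q^t}m^\star.\tag{11}$$

Thus $|M^t_{i\to j}-M^\star_{i\to j}|\le\frac12q^t\log\Lambda$, which is (7). A run started at a fixed point is constant, so (7) forces that fixed point to be $\mathbf M^\star$. ∎

## 6 Discussion and conclusion

The convergence of CBP comes down to the chain (10). With exponents summing to less than 1, large enough messages decrease at the first update. With nonnegative exponents, they then decrease at every update.

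**Role of normalization.** Each $M_{i\to j}$ depends on the ratio of two decreasing quantities, so it can move up and down. This is why the monotonicity cannot be seen in the log-domain. In (8), the weights, the inputs and $(\boldsymbol\beta,\boldsymbol\gamma)$ enter only through $w$, and only the positivity of $w$ matters.

**Choice of parameters.** The value $v=1/\Delta$ works on every graph, with no eigenvalue to compute. Like the original theorem, this guarantees convergence and makes no claim about the accuracy of the beliefs.

# Appendices

## A The norm and spectral criteria: full proofs

The derivative bound below is that of Mooij and Kappen [2007]. Entrywise Lipschitz inequalities go back to Perov [1964], and Liu et al. [2020] use one for α-BP.

*Proof of Theorems 5.1 and 5.2.* Under either hypothesis, the entries of $A^t$ are $O(r^t)$ for some $r<1$. This follows from $\|A^t\|\le\|A\|^t$ in the first case and from the Jordan form in the second.

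Equation (5) gives

$$|f(x,K)|\le|K|,\qquad \Big|\frac{\partial f}{\partial x}(x,K)\Big|=\frac{\sinh2|K|}{\cosh2x+\cosh2K}\le\tanh|K|.$$

By the second bound, together with (4) and (6), we have $|F(\mathbf M)-F(\mathbf M')|\le A\,|\mathbf M-\mathbf M'|$, where absolute values are taken entrywise. Since $A$ is nonnegative, this iterates to

$$|F^t(\mathbf M)-F^t(\mathbf M')|\le A^t\,|\mathbf M-\mathbf M'|.\tag{12}$$

By the first bound, every run is bounded. Hence $|\mathbf M^{t+s}-\mathbf M^t|\le A^t|\mathbf M^s-\mathbf M^0|=O(r^t)$ uniformly in $s$. The run is therefore a Cauchy sequence, and its limit $\mathbf M^\star$ is fixed by continuity.

Taking $\mathbf M'=\mathbf M^\star$ in (12) shows that every run tends to this same point with error $O(r^t)$. In particular, there is no other fixed point. ∎

## B Scope of the main theorem

### B.1 Extension to general factor graphs

Let the variables take finitely many values, and let $p(\mathbf x)\propto\prod_c\psi_c(\mathbf x_c)\prod_i\psi_i(x_i)$ with strictly positive potentials. The CBP message from a factor $c$ to a variable $j\in c$ is updated by

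$$m^{\mathrm{new}}_{c\to j}(x_j)\propto\sum_{\mathbf x_{c\setminus j}}\psi_c(\mathbf x_c)^{\beta_c}\prod_{i\in c\setminus j}\Big[\psi_i(x_i)^{\kappa_i\gamma_i}\,m_{c\to i}(x_i)^{\kappa_i-\alpha_c}\prod_{c'\ni i,\ c'\ne c}m_{c'\to i}(x_i)^{\kappa_i}\Big].\tag{13}$$

Write $d_i$ for the number of factors $c$ that contain $i$.

**Theorem B.1.** *Suppose that $\kappa_i>0$ and $\alpha_c\le\kappa_i$ whenever $i\in c$. Suppose also that, for some $q\in(0,1)$,*

$$\sum_{i\in c\setminus j}(d_i\kappa_i-\alpha_c)\le q\qquad\text{whenever } j\in c.$$

*Then, for all potentials and all $(\boldsymbol\beta,\boldsymbol\gamma)$, the normalized update has exactly one positive fixed point, and every run converges to it with error $O(q^t)$.*

*Proof.* Let $S$ be the right-hand side of (13), multiplied by a constant so large that $S(\mathbf 1)\ge\mathbf 1$. In each term the exponents of the messages are nonnegative and sum to at most $q$, so (9) holds. The chain (10) then gives a positive fixed point $m^\star$ of $S$.

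Any initial messages can be rescaled so that $m^\star\le m\le\Lambda m^\star$ for some $\Lambda\geq 1$, and (11) follows. Since $\Lambda^{q^t}=1+O(q^t)$, this gives the rate, and uniqueness follows as before. ∎

### B.2 Sharpness of the degree bound

At the endpoint $v=1/(\Delta-1)$, every row sum of $A$ is at most $\max\tanh|\beta_{ij}J_{ij}|<1$, so CBP still converges by Theorem 5.1. Beyond this value, convergence can fail.

**Proposition B.2.** *Consider a $\Delta$-regular graph with nonzero weights, and let $\alpha_{ij}=\kappa_i=v>1/(\Delta-1)$. For $\mathbf M_{\mathrm{ext}}=\mathbf 0$ and a suitable $\boldsymbol\beta$, CBP has a run of period two.*

*Proof.* Here $q=v(\Delta-1)>1$. Choose $L>0$ with $q\tanh L>1$, and set $\beta_{ij}=-L/J_{ij}$. The function $g(\mu)=f(q\mu,L)$ is odd, continuous and bounded, and $g'(0)=q\tanh L>1$. Hence $g(\mu)=\mu$ for some $\mu>0$.

By (4), if all the $M_{i\to j}$ equal a number $a$, then after one update they all equal $-g(a)$. The run started with all entries equal to $\mu$ therefore alternates between $\mu$ and $-\mu$. ∎
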